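\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\begin{center}\emph{#1}\end{center}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}

\begin{document}

\title{Limited liability and discrete advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal pays a risk-neutral agent, protected by limited liability, to learn about a continuous state and choose from a continuum of decisions. Learning costs mutual information. We ask how many decisions an optimal contract uses. Give the agent's payoff any positive weight smaller than the principal's, and suppose some information is acquired. Then: 1) with a Gaussian prior and quadratic loss, in any dimension, each bounded set contains only finitely many of the decisions used, although the first-best decision is normally distributed; and 2) with a compact convex state space, a compact interval of decisions, and analytic output satisfying single crossing, finitely many decisions are used, although the first-best decision can have any distribution. The first conclusion extends to the principal's favorite contract when the agent has a finite capacity and the prior variance is large relative to it. The cause is the kink that limited liability puts in the contract, which makes it profitable to bunch nearby decisions.
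\end{abstract}

\section{Introduction}

An expert who could report any number is often given a short scale: a rating, a grade, a list of approved portfolios. This paper shows that a discrete scale can result from the cost of motivating the expert to learn.

We use the model of \citet{CR}. An agent privately chooses an experiment and then takes a decision. His pay can depend on the decision $d$ and the state $\theta$, and cannot be negative. When his cost is mutual information, Clark and Reggiani find that the optimal contract is
\[
b(d,\theta)=\max\{0,\ \alpha y(d,\theta)-\beta(\theta)-\gamma(d)\},
\]
where $y$ is output. Their decisions are finite in number and are all assumed to be taken. Which decisions are taken when a continuum is available?

Consider a forecaster. The state is $N(0,\sigma^2)$ with $\sigma^2>1$, and output is $-(d-\theta)^2/2$. Working on his own account, he would observe a Gaussian signal and issue a forecast distributed as $N(0,\sigma^2-1)$. Now let him work for a principal, under a contract that maximizes her payoff plus $w$ times his. One might expect a noisier version of the same forecast. We show that for every $w\in(0,1)$ the forecasts he issues form a discrete set. This is so even when $w$ is close to one and welfare is close to first-best. The same conclusion holds in every dimension. In particular, when the prior is rotationally symmetric in two or more dimensions and information is acquired, the optimal experiment breaks the symmetry.

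Here is the idea, stated informally for $\alpha=1$. Write $u=y-\beta-\gamma$. The agent is paid $u^+$, and the principal bears the shortfall $u^-$ when he defaults. If $\nu$ is the distribution of decisions, the agent's rent and the expected shortfall in a given state are
\[
\log\int e^{u^+}\dd\nu\qquad\text{and}\qquad \int u^-\dd\nu\Big/\int e^{u^+}\dd\nu .
\]
At an optimum the second quantity equals $1-w$ in every state. Move probability among a few nearby decisions so that the averages of smooth functions hardly change. Only kinks register the move, and $e^{u^+}$ and $u^-$ have the same kink. So the rent changes by $\log(1+a)$ and the shortfall becomes $(1-w+a)/(1+a)$, for some small mean-zero function $a$ of the state. The principal gains about $wE[a^2]$. The agent loses about $E[a^2]/2$, which counts for only $wE[a^2]/2$. Decisions that crowd together therefore cannot be optimal.

The proofs turn this into an exact, incentive compatible perturbation. They assume no regularity of $\nu$, and they allow a capacity constraint. The gain vanishes when $w=0$ and capacity has no shadow price, and we do not settle that case in general. We do settle it in the Gaussian problem when the prior variance is large relative to a finite capacity.

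\paragraph{Related literature}

The closest paper is \citet{CR}. Proposition~\ref{form} below is their formula carried to a continuum. Our contribution is the second-order analysis that follows it. \citet{STV} and \citet{WZ} find the cheapest way to implement a given experiment with finitely many states. Lemma~\ref{floor} is a mutual information version of that step and rests on the logit formula of \citet{MM}. \citet{Hebert} derives debt from a relative entropy cost in a moral hazard problem. \citet{Wu} has a continuous state, but the agent chooses only the precision of a signal of fixed shape, so the question of which reports to use does not arise.

A single decision maker who pays for mutual information often chooses discretely. See \citet{Fix} and \citet{Rose} in rate distortion theory and \citet{JKMS} in economics. Those results use analyticity together with conditions on the prior, and the Gaussian-quadratic problem of \citet{Sims} is the standard exception. Our results apply where the single decision maker chooses continuously, and they come from a failure of smoothness. We borrow the analyticity argument to handle decisions that never lead to default.

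Other explanations of restricted or coarse advice rely on a biased sender \citep{CS}, on motivating effort without transfers \citep{Szalay}, or on a principal who does not know the agent's technology \citep{Carroll}. \citet{SZ} obtain signals with at most three outcomes in a screening problem with limited liability, where the seller acquires the information herself. We know of no earlier result in which the rent paid for flexible learning makes a continuous first-best experiment discrete.

\section{Model}

There is a set of \emph{decisions} $D$, a set of \emph{states} $\Theta$ with prior $\pi$, and an \emph{output function} $y$. We consider two environments.

In the \emph{Gaussian environment}, $D=\Theta=\R^n$, the prior is a nondegenerate $N(0,\Sigma)$, and $y(d,\theta)=-|d-\theta|^2/2$.

In the \emph{compact environment}, $D\subset\R^{n'}$ is compact, $\Theta\subset\R^n$ is compact and convex with nonempty interior, and $\pi$ has a continuous positive density. Output is $C^\infty$ on a neighborhood of $D\times\Theta$ and satisfies \emph{single crossing}: for each $d\in D$, $\eta\ne0$ and $g\in\R$, the function $\eta\cdot\nabla_dy(d,\cdot)-g$ on the interior of $\Theta$ vanishes only on a null set, and the sets where it is positive and where it is negative are each connected or empty. This holds if $n=n'=1$ and $y_{d\theta}>0$, or if $y$ is $d\cdot\theta$ plus a function of $d$ and a function of $\theta$. It also holds in the Gaussian environment. A compact environment is \emph{analytic} if $D$ is an interval and $y$ is real analytic.

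An \emph{experiment} is a distribution $p$ on $D\times\Theta$ with state marginal $\pi$. Its decision marginal is $\nu$, and the decisions \emph{used} are those in the support $S$ of $\nu$. Expected output is $Y(p)=E_p[y]$. The agent's cost is
\[
I(p)=E_p[\log x],\qquad x=\frac{\mathrm dp}{\mathrm d(\nu\otimes\pi)} .
\]
He may choose any experiment whose cost is finite and at most his \emph{capacity} $k\in(0,\infty]$. An experiment is \emph{informative} if $I(p)>0$, and \emph{first-best} if it maximizes $Y-I$ among those he may choose.

A \emph{contract} is a Borel function $b:D\times\Theta\to[0,\infty)$. Only the agent's liability is limited. Section~\ref{two} discusses a limit for the principal. A profile $(b,p)$ gives the agent $E_p[b]-I(p)$ and the principal $E_p[y-b]$. It is \emph{feasible} if both payoffs are finite and $p$ is a best choice for the agent.

A feasible profile is \emph{optimal} if no feasible profile gives the principal more and the agent at least as much. This includes every Pareto optimal profile. For $w\in[0,1)$, a feasible profile is \emph{$w$-optimal} if it maximizes the principal's payoff plus $w$ times the agent's. Such profiles are optimal, and Proposition~\ref{exist} shows that they exist.

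\paragraph{Normalizing the contract.}

A \emph{floor} for $p$ is a function $m:\Theta\to(0,1]$ such that $x(d,\theta)\ge m(\theta)$ almost everywhere and
\[
U(m)=-\int\log m\dd\pi<\infty .
\]

\begin{lma}\label{floor}
Let $p$ have finite expected output and finite cost at most $k$. Some feasible profile with experiment $p$ gives the agent utility $r$ if and only if $p$ has a floor $m$ with $U(m)=r$. The contract can then be taken to be $b=\log(x/m)$, with no payment for unused decisions.
\end{lma}

\begin{proof}
Given a floor, choose a version of $x$ with $x\ge m$ everywhere and $\int x(d,\cdot)\dd\pi\le1$ for every $d$. We may take $x(d,\cdot)=m$ for unused $d$. Under $b=\log(x/m)$, an experiment $p'$ with density $x'$ gives the agent $U(m)+E_{p'}[\log(x/x')]$. By Jensen's inequality this is at most $U(m)$, with equality at $p$.

Conversely, let $(b,p)$ be feasible. Every experiment of finite cost has finite expected payment, since it can be mixed with an uninformative one to meet the capacity constraint. As $I$ is convex and $k>0$, there is $\tau\ge1$ such that $p$ maximizes $E[b]-\tau I$ without the constraint. Put $Z(\theta)=\int e^{b/\tau}\dd\nu$. Comparing $p$ with the experiments whose conditional laws are proportional to $e^{\min\{b,j\}/\tau}\nu$, and letting $j\to\infty$, gives $E_p[b]-\tau I(p)\ge\tau\int\log Z\dd\pi$. So $\log Z$ is integrable, and
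\[
E_p[b]-\tau I(p)=\tau\int\Big[\log Z-\KL\big(p(\cdot|\theta)\,\big\|\,e^{b/\tau}\nu/Z\big)\Big]\dd\pi .
\]
Hence $x=e^{b/\tau}/Z$, and $1/Z$ is a floor. The agent's utility is $\tau U(1/Z)+(\tau-1)I(p)\ge U(1/Z)$. Multiplying $1/Z$ by a constant in $(0,1]$ gives the required floor.
\end{proof}

From now on contracts have this form. A profile is then a pair $(p,m)$, with payoffs $U$ to the agent and $Y-I-U$ to the principal. We write
\[
\mu=m\pi,\qquad q=p-\nu\otimes\mu\ge0,\qquad \rho=q(D\times\Theta)=1-\mu(\Theta).
\]
If $p$ is informative then $\rho>0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Results}

\paragraph{Summary of results}

Proposition~\ref{form} attaches to each informative optimal profile a piece rate $\alpha\in(0,1]$ and a multiplier $\xi\in[0,1]$ on the agent's utility. Put
\[
\kappa=\alpha(1-\xi).
\]
Thus $\kappa=0$ means that limited liability has no shadow price, and $\kappa=1$ means that neither participation nor capacity has one. Our main result covers everything in between.

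\begin{thm}\label{main}
Consider an informative optimal profile with $0<\kappa<1$. This includes every informative $w$-optimal profile with $0<w<1$, at any capacity.
\begin{enumerate}
\item[(i)] In the Gaussian environment, each bounded set contains finitely many used decisions.
\item[(ii)] In the compact environment, each used decision after which the agent defaults with positive probability is an isolated point of $S$.
\item[(iii)] In the analytic compact environment, finitely many decisions are used.
\end{enumerate}
\end{thm}

The second theorem treats the two boundary values of $\kappa$.

\begin{thm}\label{ends}
Consider an informative optimal profile.
\begin{enumerate}
\item[(i)] Let $\kappa=1$. In the Gaussian environment with $k<\infty$, the conclusion of Theorem~\ref{main}(i) holds if the largest eigenvalue of $\Sigma$ exceeds a threshold that depends only on $n$ and $k$.
\item[(ii)] Let $\kappa=0$. In the Gaussian environment with $n=1$, finitely many decisions are used. In the analytic compact environment, either finitely many are used or the experiment is first-best.
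\end{enumerate}
\end{thm}

So for the forecaster of the introduction, with finite capacity and a large enough prior variance, \emph{every} Pareto optimal contract uses a discrete set of forecasts.

This section derives first- and second-order conditions and shows how the latter fail near an accumulation point of $S$. Section~\ref{envs} completes the proofs of the theorems.

\paragraph{The form of the contract}

\begin{prop}\label{form}
For each informative optimal profile there are $\alpha\in(0,1]$, $\xi\in[0,1]$, $\beta\in L^1(\mu)$ and $\gamma\in L^1(\nu)$, with $\alpha=1$ if $I(p)<k$, such that the following holds. With $u=\alpha y-\beta-\gamma$, $s=u^-=\max\{0,-u\}$ and $\kappa=\alpha(1-\xi)$,
\[
b=u^+,\qquad E_p[s\,|\,\theta]=\kappa,\qquad E_p[s\,|\,d]=\gamma(d)
\]
almost everywhere. If the profile is $w$-optimal, we may take $\xi=w$.
\end{prop}

We say the agent \emph{defaults} when $s>0$. The transfer $\gamma(d)$ is the expected shortfall after decision $d$, and $\beta$ equalizes the expected shortfall across states.

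\begin{proof}\leavevmode
\step{Step 1: variations}

The measure $q$ determines the profile through its marginals $q_D$ and $q_\Theta$:
\begin{equation}\label{param}
\mu=\pi-q_\Theta,\qquad \nu=q_D/\rho,\qquad p=q+\nu\otimes\mu .
\end{equation}
A \emph{variation} is a signed measure $\dot q$ that has a bounded density with respect to $p$, and whose state marginal has a bounded density with respect to $\mu$. Substitute $q+\dot q$ in \eqref{param} to get $\mu',\nu',p'$. On a finite-dimensional space of variations, the densities $P=\mathrm dp'/\mathrm dp$, $N=\mathrm d\nu'/\mathrm d\nu$ and $\mathrm d\mu'/\mathrm d\mu$ are smooth maps into $L^\infty$ near $\dot q=0$. Also
\begin{equation}\label{info}
I(p')=\int P\log x\dd p+\int P\log P\dd p-\int N\log N\dd\nu .
\end{equation}
So $Y$, $I$ and $U$ are smooth there. Dots denote derivatives along $q+\epsilon\dot q$ at $\epsilon=0$. We have
\[
\dot p=\dot q+\rho^{-1}(\dot q_D-\dot\rho\,\nu)\otimes\mu-\nu\otimes\dot q_\Theta,\qquad
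\dot I=\int\log x\dd\dot p,\qquad \dot U=\int m^{-1}\dd\dot q_\Theta .
\]
Call a variation \emph{feasible} if $q+\epsilon\dot q\ge0$ for small $\epsilon>0$. Feasible variations form a convex cone.

\step{Step 2: multipliers}

By Lemma~\ref{floor} and optimality, no feasible variation makes all three of $\dot Y-\dot I-\dot U$, $\dot U$ and $-\dot I$ positive. Separation in $\R^3$ gives weights $w_0,w_1,w_2\ge0$, not all zero, under which their sum is never positive. If capacity is slack we omit the third quantity, so that $w_2=0$. For a $w$-optimal profile we replace the first two by their weighted sum, so that $w_1=ww_0$.

The variation $\nu\otimes\mu$ leaves $p$ fixed and has $\dot U=1$. Hence $w_1\le w_0$, and we can normalize $w_0+w_2=1$. Put $\alpha=w_0$, $\kappa=w_0-w_1$ and
\[
L=\alpha Y-I-\kappa U .
\]
Then $\dot L\le0$ for every feasible variation.

\step{Step 3: the pointwise condition}

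Let $\psi=\alpha y-b$ and $W(d)=\int\psi(d,\cdot)\dd\mu$. Define
\[
\beta(\theta)=\int\psi(\cdot,\theta)\dd\nu+\frac{\kappa}{m(\theta)}-\kappa,\qquad
\gamma(d)=\kappa-\frac1\rho\Big(W(d)-\int W\dd\nu\Big),
\]
and $s=\beta+\gamma-\psi$. Since $\nu\otimes\mu\le p$, we have $\beta\in L^1(\mu)$ and $\gamma\in L^1(\nu)$. For variations supported where $m$ is bounded away from zero, Step 1 gives $\dot L=-\int s\dd\dot q$. Taking restrictions of $\nu\otimes\mu$ shows that $s\ge0$. Taking restrictions of $-q$ shows that $s=0$ where $b>0$. As $b-s=u$, it follows that $b=u^+$ and $s=u^-$.

Because $x=m$ where $s>0$, the definition of $\beta$ gives $E_p[s|\theta]=m\int s\dd\nu=\kappa$. The definition of $\gamma$ shows that $E_p[s|d]=\int s\dd\mu$ differs from $\gamma(d)$ by a constant. Both have mean $\kappa$, so they are equal. Finally, if $\alpha=0$ then $\kappa$, $s$ and $\gamma$ all vanish, so $b$ does not depend on $d$ and $p$ is uninformative. Thus $\alpha>0$, and we set $\xi=w_1/w_0$.
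\end{proof}

For the rest of this section fix such a profile with $\kappa>0$. Write $\ell(\theta)=1+|\theta|$ and, for $z=(d,g)$, write $\hat u(z,\theta)=\alpha y(d,\theta)-\beta(\theta)-g$.

\begin{lma}\label{reg}
After changes on null sets, $\beta$ is locally Lipschitz, $m$ is continuous and positive, $\gamma$ is continuous on $S$, and for every $\theta$ and every $d\in S$,
\begin{equation}\label{four}
m\!\int e^{u^+}\dd\nu=1,\quad m\!\int u^-\dd\nu=\kappa,\quad \int e^{u^+}\dd\mu=1,\quad \int u^-\dd\mu=\gamma(d).
\end{equation}
Moreover $u+\gamma\le C\ell^2$ on $S\times\Theta$ and, locally uniformly in $z$,
\begin{equation}\label{dom}
me^{\hat u^+}+m\hat u^-\le e^{C\ell}.
\end{equation}
In the compact environment, $|\gamma(d)-\gamma(d')|\le\max_\theta|y(d,\theta)-y(d',\theta)|$.
\end{lma}

\begin{proof}
The identities \eqref{four} hold almost everywhere, since $x=me^{u^+}$. Let $\chi(t)=\kappa e^{t^+}-t^-$. This function has slope at least $\kappa$ and is Lipschitz on sets bounded above. The first two identities give
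\begin{equation}\label{chi}
\int\chi\big(\alpha y(d,\theta)-\gamma(d)-\beta(\theta)\big)\,\nu(\mathrm dd)=0 .
\end{equation}
Here $\alpha y-\gamma$ is bounded above, and $\nu$ has a second moment because $Y$ is finite. So the left side is locally Lipschitz in $\theta$ and in the value of $\beta$, and falls at rate at least $\kappa$ in the latter. Its unique root is therefore a locally Lipschitz version of $\beta$. The first identity then defines a continuous positive $m$, and the second follows.

Take a bounded set $D'$ with $\nu(D')>0$ on which $\gamma$ is bounded. For $d'\in D'$ we have $|\hat u(z,\theta)-u(d',\theta)|\le C\ell(\theta)$, locally uniformly in $z$. Averaging over $D'$ and using the first two identities gives \eqref{dom}.

It follows that $\int e^{\hat u^+}\dd\mu$ is continuous in $(d,g)$. As $g$ rises it falls from $\infty$ to $1-\rho$, strictly while it exceeds $1-\rho$. So it equals one at a unique $g$, which is a continuous version of $\gamma(d)$. This monotonicity also gives the last claim of the lemma. The fourth identity extends to all of $S$ by continuity.

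The bound on $u+\gamma=\alpha y-\beta$ needs proof only in the Gaussian environment. There
\[
\kappa\le\int u^-\dd\nu\le\int\big(\beta(\theta)+|\theta|^2+|d|^2+\gamma(d)\big)^+\,\nu(\mathrm dd).
\]
Since $|d|^2+\gamma$ is integrable, $\beta(\theta)+|\theta|^2$ is bounded below. As $y\le0$, the bound follows.
\end{proof}

\paragraph{A second-order condition}

From here $x$ denotes the continuous version $me^{u^+}$ on $S\times\Theta$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\pi)$. For a function $f$ of the state, define
\[
Tf(d)=\frac1\rho\int f\,\big(x(d,\cdot)-m\big)\dd\pi,\qquad
\|Tf\|_\gamma^2=\int(1+\gamma)(Tf)^2\dd\nu .
\]
Thus $Tf$ is a conditional expectation under $q/\rho$. Where $x>m$ we have $u>0$ and hence $\gamma\le C\ell^2$. Jensen's inequality then gives
\begin{equation}\label{T}
\|Tf\|_\gamma\le C\|\ell f\| .
\end{equation}

\begin{prop}\label{second}
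Suppose $S$ has an accumulation point.
\begin{enumerate}
\item[(i)] The experiment $p$ maximizes $\alpha Y-I$ among all experiments with floor $m$.
\item[(ii)] For every $h$ in a subspace of codimension at most three of the bounded functions on $D$, the functions $a=\int xh\dd\nu$ and $\tilde a=\int msh\dd\nu$ satisfy
\begin{equation}\label{soc}
2\langle a,\tilde a\rangle\le(1+\kappa)\|a\|^2+4\|a\|\,\|Ta\|_\gamma+\|Ta\|_\gamma^2 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}\leavevmode
\step{Step 1: two variations that control the constraints}

Let $d_0$ be an accumulation point. By \eqref{four}, $u(d_0,\cdot)$ is positive somewhere. So $x-m$ is bounded away from zero on a set $B=D_0\times\Theta_0$, where $D_0$ is a bounded open neighborhood of $d_0$ in $S$ and $\Theta_0$ is a closed ball.

Let $\hat y$ be $y$ minus its projection on sums of a function of $d$ and a function of $\theta$, in $L^2(B,\nu\otimes\pi)$. It is bounded and continuous. If it vanished, $y(d,\cdot)-y(d_0,\cdot)$ would be constant on $\Theta_0$ for each $d\in D_0$. Letting $d\to d_0$, some $\eta\cdot\nabla_dy(d_0,\cdot)$ with $\eta\ne0$ would be constant on $\Theta_0$, contrary to single crossing.

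The variation $\dot q_1=\one_B\,\nu\otimes\pi$ has $\dot U>0$. The variation $\dot q_2=\hat y\one_B\,\nu\otimes\pi$ has zero marginals, so it leaves $m$ fixed. Since $\log x=\log m+\alpha y-\beta-\gamma$ on $B$, it has
\[
\dot I=\alpha\dot Y=\alpha\int_B\hat y^2\dd(\nu\otimes\pi)>0 .
\]
Both variations have bounded densities with respect to $q$, so they are feasible with either sign.

The experiments with floor $m$ and finite $Y$ and $I$ form a convex set, which contains an uninformative one. On this set $p$ maximizes $Y$ subject to $I\le I(p)$. So it maximizes $Y-\tau I$ for some $\tau\ge0$, and the variation $\dot q_2$ shows that $\tau=1/\alpha$. This proves (i).

\step{Step 2: moving probability among decisions}

Let $h$ be bounded, with $\int h\dd\nu=0$ and $\int a\dd\mu=0$, and take $\dot q=(h-a)q$. Its marginals are $a\mu$ and $\rho(h-Ta)\nu$, and its total mass is zero. By \eqref{param},
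\[
\mu_\epsilon=(1-\epsilon a)\mu,\qquad \nu_\epsilon=\big(1+\epsilon(h-Ta)\big)\nu,
\]
\[
\dot p=\Big(h-a-\frac mxTa\Big)p,\qquad \ddot p=-2(h-Ta)\,a\ \nu\otimes\mu .
\]
So $\dot U=\int a\dd\pi=\int h\dd\nu=0$ and $\ddot U=\|a\|^2$. Impose $\dot I=0$ as the third linear condition on $h$.

By Step 1 and the implicit function theorem, there are $\epsilon_1,\epsilon_2=O(\epsilon^2)$ such that $q+\epsilon\dot q+\epsilon_1\dot q_1+\epsilon_2\dot q_2$ has the same $I$ and $U$ as $q$. This measure is nonnegative for small $\epsilon$. By optimality $Y$, and hence $L$, is maximized along this curve at $\epsilon=0$. The first derivative of $L$ vanishes in all three directions, because each is feasible with either sign. Therefore $\ddot L\le0$ in the direction $\dot q$.

\step{Step 3: the second derivative}

The conditional mean of $\mathrm d\dot p/\mathrm dp$ given $d$ is $h-Ta$. So \eqref{info} gives
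\[
\ddot I=\int\log x\dd\ddot p+E_p\Big[\big(-a+(1-m/x)Ta\big)^2\Big].
\]
The last term is at most $(\|a\|+\|Ta\|_\gamma)^2$. Next, $\alpha y-\log x=\beta+\gamma-\log m-s$, and both marginals of $\ddot p$ vanish. Hence
\[
\int(\alpha y-\log x)\dd\ddot p=2\langle a,\tilde a\rangle-2\int s\,a\,Ta\dd(\nu\otimes\mu).
\]
The measure $s\,\nu\otimes\mu$ has marginals $\gamma\nu$ and $\kappa\pi$. By Cauchy--Schwarz, the last integral is at most $\|a\|\,\|Ta\|_\gamma$ in absolute value. Substituting in $\ddot L\le0$ gives \eqref{soc}.
\end{proof}

\paragraph{Nearby decisions}

When $\kappa<1$, inequality \eqref{soc} fails if $\tilde a$ is close to $a$ and $Ta$ is small. We arrange this near an accumulation point.

Let $d_i\in S\setminus\{d_0\}$ converge to $d_0$. Put $z_i=(d_i,\gamma(d_i))$ and $r_i=|z_i-z_0|\to0$. Write $u_i,x_i,s_i$ for $u,x,s$ at $d_i$, as functions of the state. Pass to a subsequence along which $(z_i-z_0)/r_i$ converges to a unit vector $(\eta,g)$. Then $|u_i-u_0|\le Cr_i\ell$ and, locally uniformly,
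\[
(u_i-u_0)/r_i\to v=\alpha\,\eta\cdot\nabla_dy(d_0,\cdot)-g .
\]
By single crossing, $v\ne0$ almost everywhere. Define
\[
A=\{u_0>0\}\cup\{u_0=0,\ v>0\},\qquad N_i=\{u_i>0\}\,\triangle\,A,\qquad f_i=m|u_i|\one_{N_i}.
\]
The set $N_i$ is swept out as the default boundary moves, and $f_i$ is the contribution of the kink. By construction $\one_{N_i}\to0$ almost everywhere. On $N_i$ the functions $u_i$ and $u_0$ have weakly opposite signs, so
\begin{equation}\label{band}
|u_i|+|u_0|\le Cr_i\ell\quad\text{on }N_i .
\end{equation}

\begin{lma}\label{lower}
If $\pi(A)<1$, then $\|f_i\|^2\ge cr_i^3$ for large $i$.
\end{lma}

\begin{proof}
By \eqref{four}, $\pi(A)>0$ and $\int(x_i-x_0)\dd\pi=0$. Divide the latter by $r_i$. Dominated convergence, using \eqref{dom}, gives $\int_Ax_0v\dd\pi=0$. So, even up to null sets, $A$ is none of $\emptyset$, $\{v>0\}$, $\{v<0\}$ and $\Theta$. The two middle sets are connected in the interior of $\Theta$. Hence $\one_A$ is not locally almost everywhere constant on their union. There is therefore a closed ball $B\subset\Theta$ on which $|v|\ge3c_0>0$, and in which both $A$ and its complement have positive measure.

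On $B$ let $\phi=u_0^-$ if $v>0$, and $\phi=u_0^+$ if $v<0$. Then $\phi$ is Lipschitz, and both $\{\phi=0\}$ and $\{\phi>0\}$ have positive measure. Apply the Poincar\'e inequality to $\min\{\phi/\delta,1\}$. Its mean absolute deviation stays bounded away from zero as $\delta\to0$. Its gradient is at most $C/\delta$ and vanishes almost everywhere outside $\{0<\phi<\delta\}$. So that set has measure at least $c\delta$ for small $\delta$.

Take $\delta=c_0r_i$. For large $i$, on this set $u_i$ has the sign opposite to $u_0$ and $|u_i|\ge c_0r_i$. Since $m$ and the prior density are bounded below on $B$, the claim follows.
\end{proof}

\begin{prop}\label{near}
If $0<\kappa<1$, the following cannot both hold:
\begin{enumerate}
\item[(a)] for some integer $J\geq 1$, $\|f_i\|\ge cr_i^J$ for all large $i$;
\item[(b)] $\displaystyle\lim_{M\to\infty}\limsup_{i\to\infty}\ \|\ell f_i\one_{\{|\theta|>M\}}\|/\|f_i\|=0$.
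\end{enumerate}
\end{prop}

\begin{proof}
Suppose both hold.

\step{Step 1: $x_i$ and $ms_i$ have the same kink}

Let $\Phi(z)=m\exp(\one_A\hat u(z,\cdot))$ and $\Psi(z)=-m\one_{A^c}\hat u(z,\cdot)$. These functions of the state are smooth in $z$. Checking signs on $A$ and on its complement gives
\[
x_i=\Phi(z_i)+m|e^{u_i}-1|\one_{N_i},\qquad ms_i=\Psi(z_i)+f_i .
\]
Let $\Phi_J$ and $\Psi_J$ be the Taylor polynomials of degree $J$ at $z_0$. By \eqref{dom}, the remainders at $z_i$ are at most $r_i^{J+1}e^{C\ell}$.

Where $\ell\le r_i^{-1/4}$, \eqref{band} shows that $m|e^{u_i}-1|\one_{N_i}$ differs from $f_i$ by at most $Cr_i\ell f_i\le Cr_i^{1/2}f_i/\ell$. Elsewhere the difference is at most $e^{C\ell}$. That region is eventually empty in the compact environment, and contributes less than any power of $r_i$ under a Gaussian prior. Using (a), we obtain
\begin{equation}\label{same}
x_i=\Phi_J(z_i)+f_i+R_i,\qquad ms_i=\Psi_J(z_i)+f_i+\tilde R_i,
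\end{equation}
where $\|\ell R_i\|+\|\ell\tilde R_i\|=o(\|f_i\|)$.

\step{Step 2: the kinks are thin}

By Lemma~\ref{reg}, $x$ is bounded on $S\times\{|\theta|\le M\}$. So, uniformly in $d\in S$,
\[
|T(f_i\one_{\{|\theta|\le M\}})(d)|\le C_M\int f_i\dd\pi\le C_M\,\pi(N_i)^{1/2}\|f_i\| .
\]
Together with \eqref{T} and (b), this gives $\|Tf_i\|_\gamma=o(\|f_i\|)$. Also $f_i/\|f_i\|$ tends weakly to zero in $L^2(\pi)$, because $|\langle f_i,\varphi\rangle|\le\|f_i\|\,\|\varphi\one_{N_i}\|$ for each $\varphi$.

\step{Step 3: cancelling the smooth part}

Let $K$ be four more than the dimension of the space of polynomials in $z$ of degree at most $J$. By Step 2 we can choose $K$ arbitrarily large indices for which the functions $f_i/\|f_i\|$ have pairwise inner products at most $1/(2K)$. Sums below run over these indices. For any coefficients $t_i$, the function $F=\sum t_if_i$ satisfies
\begin{equation}\label{orth}
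\|F\|^2\ge\tfrac12\sum t_i^2\|f_i\|^2 .
\end{equation}

Let $B_i$ be the ball of radius $\delta$ around $d_i$. It has positive $\nu$-measure since $d_i\in S$. Consider $h=\sum t_i\one_{B_i}/\nu(B_i)$. By counting dimensions, there is a unit vector $t$ for which $h$ lies in the subspace of Proposition~\ref{second} and $\sum t_iQ(z_i)=0$ for every polynomial $Q$ of degree at most $J$.

Let $\delta\to0$ along a sequence for which $t$ converges. The limit is a unit vector and still annihilates these polynomials. By continuity, \eqref{dom} and \eqref{T}, inequality \eqref{soc} holds for
\[
a=\sum t_ix_i,\qquad \tilde a=\sum t_i\,ms_i .
\]
The polynomial terms in \eqref{same} cancel from these sums. By \eqref{T}, \eqref{orth} and Step 2, each of $\|a-F\|$, $\|\tilde a-F\|$ and $\|Ta\|_\gamma$ is $o(\|F\|)$ as the smallest index tends to infinity. Dividing \eqref{soc} by $\|F\|^2$ gives $2\le1+\kappa$, a contradiction.
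\end{proof}

\section{Discreteness in different environments}\label{envs}

\paragraph{Compact states}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
Let $d_0$ be an accumulation point of $S$. Condition (b) of Proposition~\ref{near} holds trivially, so (a) must fail. Lemma~\ref{lower} then gives $\pi(A)=1$. Hence $u_0\ge0$, and $d_0$ never leads to default. This proves (ii).

For (iii) we show that (a) holds even when $\pi(A)=1$, in which case $f_i=ms_i$ almost everywhere. The function
\begin{equation}\label{G}
G(d)=\int e^{\alpha y(d,\theta)-\beta(\theta)}\,\mu(\mathrm d\theta)
\end{equation}
is real analytic on a neighborhood of $D$. For $d\in S$ we have $me^u=xe^{-s}$ and $E_p[\gamma-s\,|\,d]=0$, so
\[
G(d)-1=E_p\big[e^{\gamma-s}-1-(\gamma-s)\,\big|\,d\big]\ge0 .
\]
The inequality is strict when $\gamma(d)>0$, because $s=0$ with positive probability. Such decisions exist, since $\int\gamma\dd\nu=\kappa>0$. So $G-1$ is not identically zero on the interval $D$, and it vanishes to at most finite order at $d_0$. Lemma~\ref{reg} gives $r_i\le C|d_i-d_0|$. As $s$ is bounded and $m$ is bounded below, for some $J$ and all large $i$,
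\[
cr_i^{2J}\le G(d_i)-1\le C\,E_p[s^2\,|\,d_i]\le C\|f_i\|^2 .
\]
This is (a). So the compact set $S$ has no accumulation point, and is finite.
\end{proof}

\paragraph{Gaussian states}

Here every used decision can lead to default. The difficulty is that the default boundary may be unbounded.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Suppose $d_0$ is an accumulation point of $S$, and let $V$ be the span of $S-d_0$. For $d\in S$, the component of $\theta$ orthogonal to $V$ enters $y$ through a term that does not depend on $d$. By \eqref{chi}, $\beta$ absorbs this term. So $u$ and $m$ depend only on the projection of $\theta$ on $V$, which is Gaussian, and \eqref{four} and \eqref{soc} hold in the projected problem. Lemmas~\ref{reg} and~\ref{lower} and Proposition~\ref{near} use optimality only through these. We may therefore assume $V=\R^n$.

With $\Gamma(d)=\gamma(d)+\alpha|d|^2/2$, which is nonnegative and $\nu$-integrable,
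\begin{equation}\label{diff}
u(d,\theta)-u_0(\theta)=\alpha(d-d_0)\cdot\theta-\Gamma(d)+\Gamma(d_0).
\end{equation}

\step{Step 1: condition (a)}

Suppose $u_0\ge0$ everywhere. Then \eqref{diff} gives $\int u^-\dd\nu\le C\ell$, while $\int e^{u^+}\dd\nu$ grows exponentially along some ray. This contradicts \eqref{four}. So $\pi(A)<1$, and Lemma~\ref{lower} gives $\|f_i\|^2\ge cr_i^3$.

\step{Step 2: distant rays cross the default boundary transversally}

Since $\nu$ is not carried by a hyperplane, \eqref{four} and \eqref{diff} give
\[
\frac4{m(\theta)}\ge2\int|u|\dd\nu\ge\iint|u(d,\theta)-u(d',\theta)|\,\nu(\mathrm dd)\,\nu(\mathrm dd')\ge c|\theta|-C .
\]
So $m(\theta)\to0$ as $|\theta|\to\infty$.

Fix a ray from the origin, parametrize it by $t=|\theta|$, and take a point at which $\beta$ is differentiable along it. The right derivative of \eqref{chi} gives $\int\omega\,\partial_tu\dd\nu=0$. Here $\omega=\kappa e^u$ where $u>0$, $\omega=1$ where $u<0$, and $\omega\in\{\kappa,1\}$ where $u=0$.

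If $u_0(\theta)\le1$, then \eqref{diff} gives $t\,\partial_tu\ge t\,\partial_tu_0+1+u-C_0$ with $C_0=2+\Gamma(d_0)$. Checking the three signs of $u$ gives $\omega\,(u-C_0)\ge\chi(u)+\kappa e^{u^+}-C$. Therefore
\[
0\ge(t\,\partial_tu_0+1)\int\omega\dd\nu+\frac\kappa m-C .
\]
So there is $M_0$ such that, on every ray, $\partial_tu_0\le-1/t$ at almost every $t\ge M_0$ with $u_0\le1$.

\step{Step 3: condition (b)}

By Step 2, on each ray and for $j\ge M_0$, the set of $t\in[j,j+1]$ with $|u_0|\le\delta$ has length at most $2\delta(j+1)$. (This is trivial when $\delta\ge1$.) Using \eqref{band} and polar coordinates, for large integers $M$,
\[
\|\ell f_i\one_{\{|\theta|>M\}}\|^2\le Cr_i^3\sum_{j\ge M}j^{\,n+5}e^{-cj^2}.
\]
With Step 1 this gives (b), contradicting Proposition~\ref{near}. So the closed set $S$ has no accumulation point.
\end{proof}

\paragraph{The boundary values of $\kappa$}

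\begin{proof}[Proof of Theorem~\ref{ends}(i)]
Suppose $\kappa=1$, so that $\alpha=1$, and suppose $S$ has an accumulation point. Let $\sigma^2$ be the largest eigenvalue of $\Sigma$ and $\eta$ a unit eigenvector for it. We bound $\sigma^2$ in terms of $n$ and $k$. Write $\bar q=q/\rho$ and $Y_0=-\operatorname{tr}\Sigma/2$.

\step{Step 1: $\rho$ is not small}

Let $\delta=\min\{1/2,\sqrt k\}$. Consider a binary signal that matches the sign of $\eta\cdot\theta$ with probability $(1+\delta)/2$, followed by the posterior mean as the decision. It costs at most $\delta^2$ and has expected output at least $Y_0+\delta^2\sigma^2/4$. With the constant floor $e^{-U}/2$, it gives the agent $U+\log2$. By optimality it does not give the principal more than $p$ does, so $Y-Y_0\ge\delta^2\sigma^2/4-1$.

On the other hand, $E_p[\theta|d]$ is a constant plus $\rho E_{\bar q}[\theta|d]$, and $\bar q_\Theta\le\pi/\rho$. So
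\[
Y-Y_0\le\tfrac12E\big|E_p[\theta|d]\big|^2\le\tfrac12\rho^2E_{\bar q}|\theta|^2\le\tfrac12\rho n\sigma^2 .
\]
Hence $\rho\ge\delta^2/(4n)$ whenever $\sigma^2\ge8/\delta^2$.

\step{Step 2: splitting each decision in two}

Let $\varphi(d,\theta)$ be bounded with $E_{\bar q}[\varphi|d]=0$. Replace the signal $d$ by two signals $(d,\pm)$ with joint laws $(p\pm\epsilon\varphi q)/2$, followed by the decisions $d\pm\epsilon\eta$. For small $\epsilon$ this experiment has floor $m$. Put $\zeta=\eta\cdot\theta-E_{\bar q}[\eta\cdot\theta|d]$. Output rises by $\epsilon^2(\int\varphi\zeta\dd q-\frac12)$, and cost rises by at most $\frac12\epsilon^2\int\varphi^2\dd q+o(\epsilon^2)$. Proposition~\ref{second}(i) gives
\[
2\int\varphi\zeta\dd q-1\le\int\varphi^2\dd q .
\]
Letting $\varphi\to\zeta$ in $L^2(q)$ yields $E_{\bar q}[\zeta^2]\le1/\rho$.

\step{Step 3: this precision exceeds the agent's capacity}

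Under $\bar q$, the density of $\eta\cdot\theta$ is at most $1/\rho$ times the maximum of the $N(0,\sigma^2)$ density. This bounds its entropy from below. By Step 2, its conditional entropy given $d$ is at most the entropy of $N(0,1/\rho)$. So the mutual information of $\bar q$ is at least $\frac12\log(\rho^3\sigma^2)-\frac12$.

Now $p$ is a mixture of $\bar q$, with weight $\rho$, and a product measure. Conditioning on the component raises mutual information by at most $\log2$. Hence
\[
\rho\big(\log(\rho^3\sigma^2)-1\big)\le2(k+\log2).
\]
With Step 1, this bounds $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ends}(ii)]
If $\kappa=0$, then $s$ and $\gamma$ vanish almost everywhere. So $x=\lambda e^{\alpha y}$, where $\lambda=me^{-\beta}=1/\int e^{\alpha y}\dd\nu$. In the Gaussian environment, $\alpha y\ge\beta$ almost everywhere forces $S$ to be bounded. Also $|\lambda e^{\alpha y}|\le e^{C\ell}$, locally uniformly in complex $d$. In both environments, then, $S$ is compact and the function $G$ in \eqref{G} is analytic and equals one on $S$.

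If $S$ is infinite, $G=1$ on all of $D$. For any experiment $p'$ with finite output and cost, Jensen's inequality gives
\[
\alpha Y(p')-I(p')+\int\log\lambda\dd\pi\le\log\int G\dd\nu'=0,
\]
with equality at $p$. So $p$ maximizes $\alpha Y-I$. Since $I(p)=k$ when $\alpha<1$, it is first-best. In the scalar Gaussian environment this is impossible, because an informative first-best decision is normal and $S$ is bounded.
\end{proof}

\section{An example, and finite models}

\begin{prop}\label{exist}
For each $w\in[0,1)$ a $w$-optimal profile exists. As $w\to1$, the $w$-optimal experiments are tight and their weak limit points are first-best.

In the compact environment, round decisions and states to finite subsets of $D$ and $\Theta$, with maximal rounding error tending to zero, and use the rounded prior. For fixed $w$, each weak limit point of $w$-optimal experiments of the finite problems is a $w$-optimal experiment of the original problem.
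\end{prop}

\begin{proof}
By Lemma~\ref{floor}, which also holds for finite sets, we maximize $Y-I-(1-w)U$ over pairs $(p,\mu)$ with $p\ge\nu\otimes\mu$ and $I(p)\le k$. Both $I$ and $U=\KL(\pi\|\mu)$ are weakly lower semicontinuous, also when the prior varies. So the constraints are closed and the objective is upper semicontinuous. Pairs on which the objective is bounded below are tight, since $\mu\le\pi$ and a lower bound on $Y$ bounds second moments. This gives existence.

For any experiment $p$, the mixture $(1-\epsilon)p+\epsilon\,\nu\otimes\pi$ has floor $\epsilon$ and costs no more than $p$. So welfare at $w$-optimal profiles tends to its supremum as $w\to1$, which gives the second claim.

Finally, rounding a pair $(p,\mu)$ preserves the constraints, does not raise $I$ or $U$, and changes $Y$ by $o(1)$. Upper semicontinuity gives the last claim.
\end{proof}

Theorem~\ref{main} therefore also describes the finite model. In an analytic environment with $0<w<1$, along any sequence of grids whose optimal experiments have an informative limit, the probability gathers around finitely many decisions.

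For an example, take $D=\Theta=[0,1]$, $k=\infty$ and
\[
y(d,\theta)=d\cdot\theta-\log\int_0^1e^{d\cdot t}\dd t .
\]
Choose any distribution $\nu_0$ on $D$, and let the prior have density $\int e^{y(d,\theta)}\nu_0(\mathrm dd)$. This is an analytic compact environment. Up to a constant, $Y-I$ is minus the expected relative entropy of the posterior with respect to the density $e^{y(d,\cdot)}$. So a first-best experiment has exactly these posteriors. By uniqueness of Laplace transforms, its decision marginal is $\nu_0$.

With this one output function, then, every distribution of decisions is the unique first-best for some prior. Take $\nu_0$ uniform. For $w$ near one, every $w$-optimal profile is informative and uses finitely many decisions. Their number tends to infinity as $w\to1$, by Proposition~\ref{exist}.

\section{Discussion}

\subsection{Restricted menus}

\citet{CR} compare their graded penalty $\gamma$ with the contracts of \citet{Carroll}, which forbid some decisions outright. Under Theorem~\ref{main}(i) and (iii), the optimal contract has both features. It lists a discrete set of decisions, charges each its expected shortfall, and can pay nothing for any other. The restriction arises although the principal knows the agent's technology exactly.

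\subsection{The principal's liability}\label{two}

Clark and Reggiani also require $b\le y$. In the compact environment this is slack once output is high enough. If $\kappa>0$, then in each state some used decision has $u<0$. The last claim of Lemma~\ref{reg} then gives $b\le2(\max y-\min y)$. An uninformative $w$-optimal profile needs no payment at all. So if $\min y\ge2(\max y-\min y)$, the $w$-optimal experiments are the same with or without the principal's limit. We have not treated the case in which that limit binds.

\subsection{What remains open}

At $\kappa=1$ the leading terms of \eqref{soc} cancel. Outside Theorem~\ref{ends}(i), we do not know whether the principal's favorite contract can use a continuum of decisions when capacity has no shadow price. The case $\kappa=0$ with several decision dimensions is also not covered, though it does not arise for $w$-optimal profiles. Our argument gives no bound on the spacing between decisions, and does not say whether finitely many are used in total in Theorem~\ref{main}(i).

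\section{Conclusion}

When learning costs mutual information, limited liability affects the set of decisions an agent takes as well as their accuracy. For every Pareto weight strictly between zero and one, bunching nearby decisions that risk default saves the principal more than the weighted loss to the agent. As a result, informative advice is discrete in the Gaussian-quadratic problem and finite in analytic single-crossing problems on an interval, even where efficient advice is continuous.

\appendix

\section{Standard results used in the proofs}

\begin{enumerate}
\item (\citealp[Section 8.3]{Luenberger}.) Suppose a point maximizes a real concave function $f$ on a convex set subject to $g\le0$, where $g$ is real, convex and negative somewhere on the set. Then it maximizes $f-\tau g$ on the set for some $\tau\ge0$.
\item (\citealp[Section 1.4]{DE}.) For bounded $f$, the maximum of $\int f\dd\nu'-\KL(\nu'\|\nu)$ over distributions $\nu'$ is $\log\int e^f\dd\nu$, attained at $\nu'\propto e^f\nu$. Relative entropy is jointly weakly lower semicontinuous and does not increase under measurable maps.
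\item (\citealp[Chapters 2, 8 and 10]{CT}.) For a fixed prior, $I$ is convex, and $I(p)\le\int\KL(p(\cdot|\theta)\|\nu')\dd\pi$ for every distribution $\nu'$. The normal law uniquely maximizes entropy for a given variance. In the Gaussian environment, first-best experiments are jointly Gaussian.
\item (\citealp[Section 5.8]{Evans}.) For a Lipschitz function $f$ on a ball $B$ with mean $\bar f$, $\int_B|f-\bar f|\le C_B\int_B|\nabla f|$.
\end{enumerate}

\end{document}
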